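# Weak Subgradients of Nonconvex Set-Valued Mappings beyond the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a closed normal cone with nonempty interior. We ask when every set-valued mapping from $X$ to $Y$ with closed epigraph, bounded domain and relatively compact range has a weak subgradient at some point of its graph. No convexity is assumed. For $Y=\mathbb R$, this happens exactly when $X$ has the Radon–Nikodým property. We prove that it happens for some $X$ without that property if and only if $Y$ is infinite-dimensional; for all $X$ with the point of continuity property if and only if $Y$ has no finite cotype; and for all separable $X$ if and only if $Y$ contains an isomorphic copy of $C[0,1]$. In the last case, every bounded continuous mapping on a closed bounded set has weak subgradients at a dense set of points.

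**Keywords** Weak subgradient · Set-valued mapping · Radon–Nikodým property · Point of continuity property · Cotype

## 1 Introduction

Subgradients connect a minimization problem with its linear perturbations, and their existence underlies duality theory. Chen and Craven [1] defined weak subgradients of vector-valued mappings. Yang [2] carried the notion over to points of the graph of a set-valued mapping, and Chen and Jahn [3] required one operator to serve all points of a value. Existence theorems for cone-convex mappings were given in these papers, and later by Peng et al. [4], Li and Guo [5], and Hernández and Rodríguez-Marín [6]. Long, Peng and Li [7] set out to remove convexity and upper semicontinuity. Their hypotheses transfer convexity from the mapping to its contingent derivative, which must also minorize the increments of the mapping.

This leaves open what survives when no convexity at all is assumed. A prescribed point need not have a subgradient, as $-\sqrt{|x|}$ shows. The question is whether subgradients exist somewhere, and how plentiful they are. For bounded lower semicontinuous real functions on closed bounded sets, the answer is classical: subgradients always exist somewhere exactly when the space has the Radon–Nikodým property (RNP); see Stegall [8], Huff and Morris [9] and Bourgain [10]. Scalarization carries the positive half over to vector-valued mappings. Beyond the RNP, for instance under the weaker point of continuity property (PCP), the general minimization principles known to us [11–13] use nonlinear perturbations, and so do not produce subgradients.

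In this paper we show that the geometry of the image space can make up for the failure of the RNP. Let $Y$ be a Banach space ordered by a closed normal cone with nonempty interior. Say that a pair $(X,Y)$ of Banach spaces has the *weak subgradient property* if every $F:X\rightrightarrows Y$ with closed epigraph, nonempty bounded domain and relatively compact range has a weak subgradient at some point of its graph. Theorem 4.4 states that $(X,Y)$ has this property

- for some $X$ without the RNP if and only if $\dim Y=\infty$;
- for every $X$ with the PCP if and only if $Y$ has no finite cotype;
- for every separable $X$ if and only if $Y$ contains an isomorphic copy of $C[0,1]$.

None of the three conditions involves the cone. The positive results come with density statements, and the third also covers bounded continuous mappings with noncompact range. Subgradients are understood in Yang's sense. For single-valued mappings, which include the three necessity examples, this is also the sense of [3, 7].

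## 2 Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces, and $L(X,Y)$ and $\mathcal K(X,Y)$ are the spaces of bounded and of compact linear operators. The set $C\subset Y$ is a closed convex cone with an interior point $e$, and $C^*$ is its dual cone. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$.

We assume that $C$ is *normal*, that is, $\{y:-e\le y\le e\}$ is bounded. In finite dimensions this just means that $C$ is pointed. Our results are invariant under renorming, so we take this order interval as the unit ball of $Y$. Then $\Sigma:=\{\lambda\in C^*:\lambda(e)=1\}$ is weak\* compact, and

$$\|y\|=\max_{\lambda\in\Sigma}|\lambda(y)|,\qquad B_{Y^*}=\operatorname{co}(\Sigma\cup-\Sigma).$$

The domain and graph of $F:X\rightrightarrows Y$ are denoted by $\operatorname{dom}F$ and $\operatorname{Gr}F$. Its epigraph is $\operatorname{Gr}F+(\{0\}\times C)$.

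**Definition 2.1** [2] An operator $T\in L(X,Y)$ is a *weak subgradient* of $F$ at $(x_0,y_0)\in\operatorname{Gr}F$ iff

$$y-y_0-T(x-x_0)\notin-\operatorname{int}C,\quad\forall (x,y)\in\operatorname{Gr}F.$$

These operators form the set $\partial^wF(x_0,y_0)$. For single-valued $f$ we write $\partial^wf(x_0)$.

Thus $T\in\partial^wF(x_0,y_0)$ means that $(x_0,y_0-Tx_0)$ is a weak efficient solution for $F-T$. If $f=\varphi(\cdot)e$ with $\varphi:K\to\mathbb R$, then for $x,x'\in K$,

$$\|T(x'-x)\|<\varphi(x)-\varphi(x')\quad\Rightarrow\quad T\notin\partial^wf(x).\tag{1}$$

*Remark 2.1* The subdifferential of [3, 7] is $\bigcap_{y_0\in F(x_0)}\partial^wF(x_0,y_0)$. It can be empty everywhere even for continuous two-valued mappings with incomparable values. Take $u\notin C\cup-C$ and $F(x)=\{\varphi(x)e,\ u-\varphi(x)e\}$ on $[0,1]$, where $\varphi$ is small and continuous, with unbounded difference quotients at every point, and apply (1) to $\pm\varphi$. This is why we use Definition 2.1.

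**Definition 2.2** A mapping $F$ is *admissible* iff its graph is nonempty and bounded and the following holds. Whenever $(x_n,y_n)\in\operatorname{Gr}F$ and $x_n\to x$, there are $y\in F(x)$ and $\delta_n\to0$ such that $y\le y_n+\delta_ne$ along a subsequence.

*Remark 2.2* Bounded continuous mappings on nonempty closed bounded sets are admissible. A mapping with nonempty bounded domain and relatively compact range is admissible if and only if its epigraph is closed. If $F$ is admissible, then so is $F-T$ for every $T\in L(X,Y)$.

**Definition 2.3** [14–16] The space $X$ has the *RNP* iff every nonempty bounded subset has slices (nonempty intersections with open half-spaces) of arbitrarily small diameter. It has the *PCP* iff every nonempty bounded subset has nonempty relatively weakly open subsets of arbitrarily small diameter. The space $Y$ has *finite cotype* iff there are $p,c<\infty$ such that $(\sum\|y_i\|^p)^{1/p}\le c\,\mathbb E\|\sum\pm y_i\|$ for all finite families, with independent random signs.

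It suffices to test the RNP on closed convex sets, and the RNP implies that bounded martingales converge almost surely [14]. We also use the following known results.

**Lemma 2.1**

(i) (Stegall [8]) *If $X$ has the RNP and $h$ is bounded and lower semicontinuous on a nonempty closed bounded set, then $h-x^*$ attains its minimum for some $x^*\in X^*$.*

(ii) (Maurey–Pisier; see [16]) *A Banach space with no finite cotype contains $(1+\eta)$-isomorphic copies of $\ell_\infty^n$ for all $n$ and $\eta>0$.*

(iii) (Dvoretzky, Milman; see [16]) *Let $\xi_1,\dots,\xi_k$ be Lipschitz functions on an infinite-dimensional Banach space $Y_0$. For all $N$ and $\eta>0$, there is a linear $J:\ell_2^N\to Y_0$ with $\|a\|_2\le\|Ja\|\le(1+\eta)\|a\|_2$ such that each $\xi_j\circ J$ has oscillation less than $\eta$ on the unit sphere.*

For a bounded function $h$ on a nonempty bounded set $K\subset X$, put

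$$S(h,\delta):=\{x\in K:h(x)<\inf h+\delta\},\qquad w(h):=\inf_{\delta>0}\operatorname{diam}S(h,\delta).$$

Clearly,

$$\sup_K|h-h'|\le\delta\quad\Rightarrow\quad S(h',\delta)\subset S(h,3\delta).\tag{2}$$

Hence the condition $w(h)<r$ is open for uniform convergence.

**Lemma 2.2** *Let $F$ be admissible and $T\in L(X,Y)$. Let $G:Y\to\mathbb R$ be continuous, bounded on bounded sets and strictly increasing for $<$. Then $K=\operatorname{dom}F$ is closed, and*

$$h(x):=\inf_{y\in F(x)}G(y-Tx)$$

*is lower semicontinuous on $K$. If $w(h)=0$, then $h$ attains its minimum. If $x_0$ minimizes $h$, then $T\in\partial^wF(x_0,y_0)$ for some $y_0\in F(x_0)$.*

*Proof* By continuity, $G$ is nondecreasing for $\le$. Suppose that $(x_n,y_n)\in\operatorname{Gr}F$, $x_n\to x$ and $G(y_n-Tx_n)\to\alpha$. With $y$ and $\delta_n$ as in Definition 2.2,

$$G(y-Tx)=\lim G(y-\delta_ne-Tx_n)\le\alpha.$$

Thus $K$ is closed, $h$ is lower semicontinuous, and the infimum defining $h(x)$ is attained. If $w(h)=0$, minimizing sequences are Cauchy, so $h$ has a minimizer. Finally, if $(x_0,y_0)$ minimizes $G(y-Tx)$ on the graph, strict monotonicity excludes $y-Tx<y_0-Tx_0$. □

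## 3 Existence of Weak Subgradients

We first show that certain nonlinear penalties on $X$ can be reproduced by a linear operator into $Y$ followed by an increasing function on $Y$. Let $q\in\{2,\infty\}$.

**Definition 3.1** The space $X$ has *property $(P_q)$* iff the following holds for every bounded function $h$ on a nonempty bounded subset of $X$ and all $r,\beta>0$. There are finitely many numbers $b_n\ge0$, linear contractions $P_n:X\to\ell_q^{N_n}$ and points $a_n\in\ell_q^{N_n}$ such that

$$\sum_nb_n\le\beta,\qquad w\Big(h+\sum_nb_n^2\|P_n(\cdot)-a_n\|_q\Big)<r.$$

**Lemma 3.1** *Suppose that $q=2$ and $\dim Y=\infty$, or that $q=\infty$ and $Y$ has no finite cotype. Then some $\lambda_0\in\Sigma$ has the following property. Given $N\in\mathbb N$, $\eta\in\,]0,1[$, a closed finite-codimensional subspace $Y_0$ and a compact set $Q\subset Y$, there are a linear $J:\ell_q^N\to Y_0$ and a finite set $\Lambda\subset\Sigma$ such that*

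$$\|J\|\le2,\qquad\Big|\max_{\lambda\in\Lambda}\lambda(Ja)-\|a\|_q\Big|\le\eta\|a\|_q,\quad\forall a\in\ell_q^N,\tag{3}$$

$$|\lambda(y)-\lambda_0(y)|\le\eta,\quad\forall\lambda\in\Lambda,\ y\in Q.\tag{4}$$

*Proof* (I) Let nonempty subsets $\Sigma_1,\dots,\Sigma_k$ cover $\Sigma$. We show that (3) can be achieved with $\Lambda$ inside one $\Sigma_j$.

Let $q=2$. Apply Lemma 2.1(iii) to $\xi_j(y)=\sup_{\lambda\in\Sigma_j}\lambda(y)$. Since $\|y\|=\max_j\max\{\xi_j(y),\xi_j(-y)\}$, some $\xi_j\circ J$ is at least $1$ at a point of the unit sphere. It therefore exceeds $1-\eta$ on the whole sphere. By compactness of the sphere, a finite subset of $\Sigma_j$ gives the same lower bound. The upper bound follows from $\|J\|\le1+\eta$.

Let $q=\infty$ and $n=2Nk$. The space $Y_0$ has no finite cotype, so there is an operator $Ua=\sum_{i\le n}a_iu_i$ into $Y_0$ with $\|a\|_\infty\le\|Ua\|\le\frac43\|a\|_\infty$. After changing signs of the $u_i$, choose $\lambda_i\in\Sigma$ with $\lambda_i(u_i)\ge1$. As $\sum_l|\lambda_i(u_l)|\le\frac43$, the matrix $M=(\lambda_i(u_l))$ satisfies $\|M-I\|\le\frac13$ on $\ell_\infty^n$. Hence $U'=UM^{-1}$ has norm at most $2$, and $\lambda_i(U'a)=a_i$. One $\Sigma_j$ contains $2N$ of the $\lambda_i$, say the first $2N$. Take these as $\Lambda$, and put $Ja=U'(a,-a,0)$.

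(II) Suppose that each point of $\Sigma$ has a relative weak\* neighborhood within which (3) cannot be achieved for some triple $(N,\eta,Y_0)$. Take a finite subcover, and apply (I) with the largest $N$, the smallest $\eta$ and the intersection of the subspaces. Restricting $J$ to the first coordinates gives a contradiction.

So there is $\lambda_0$ such that (3) can always be achieved within every neighborhood of $\lambda_0$. Since $\Sigma$ is bounded and $Q$ is compact, (4) defines such a neighborhood. □

**Theorem 3.1** *Let $q$ and $Y$ be as in Lemma 3.1, and let $X$ have property $(P_q)$. Let $F:X\rightrightarrows Y$ be admissible with relatively compact range. Then:*

(i) *the compact operators that are weak subgradients of $F$ at some point are norm dense in $\mathcal K(X,Y)$;*

(ii) *the points $x$ such that $\partial^wF(x,y)$ contains a compact operator for some $y\in F(x)$ are weakly dense in $\operatorname{dom}F$.*

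*Proof* We use the Baire category method of perturbed minimization (see [12]), varying the operator and the scalarization together.

Let $\mathcal G_0$ consist of the functions $\max_{i\le l}(\nu_i(\cdot)+c_i)$ with $l\in\mathbb N$, $\nu_i\in C^*$ and $c_i\in\mathbb R$. This set is stable under addition. Its closure $\mathcal G$ under uniform convergence on bounded sets is completely metrizable. The members of $\mathcal G$ are nondecreasing, and they are bounded and uniformly continuous on bounded sets.

Fix a strictly increasing $g_0\in\mathcal G_0$. For $(g,A)\in\mathcal G\times\mathcal K(X,Y)$, put

$$h_{g,A}(x):=\inf_{y\in F(x)}(g_0+g)(y-Ax),\quad x\in\operatorname{dom}F.$$

This function depends continuously on $(g,A)$ in the supremum norm. Hence $\mathcal O_r:=\{(g,A):w(h_{g,A})<r\}$ is open.

(I) We show that $\mathcal O_r$ is dense.

Let $g\in\mathcal G_0$, $A\in\mathcal K(X,Y)$ and $\beta>0$. Property $(P_q)$ gives $b_n,P_n,a_n$, $1\le n\le k$, such that $\sum b_n\le\beta$ and $w(h')<r$, where

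$$h':=h_{g+\beta\lambda_0,A}+\sum_nb_n^2\|P_n(\cdot)-a_n\|_q.$$

Only now choose a small $\eta>0$. Put $A_0=A$. For $n=1,\dots,k$, obtain $J_n$ and $\Lambda_n$ from Lemma 3.1 with $N=N_n$ and the following data:

- $Y_0$ is the common kernel of $\lambda_0$, of the functionals occurring in $g_0+g$, and of those in $\Lambda_1,\dots,\Lambda_{n-1}$;
- $Q$ is the closure of $\{y-A_{n-1}x:(x,y)\in\operatorname{Gr}F\}$, which is compact.

Then set $A_n=A_{n-1}-b_nJ_nP_n$. Finally, let $A'=A_k$ and

$$g'(y)=g(y)+\Big(\beta-\sum_nb_n\Big)\lambda_0(y)+\sum_nb_n\max_{\lambda\in\Lambda_n}\lambda(y-b_nJ_na_n)+c,$$

with $c$ chosen so that $g'(0)=g(0)$. We have $g'\in\mathcal G_0$, $|g'(y)-g(y)|\le\beta\|y\|$ and $\|A'-A\|\le2\beta$.

Let $(x,y)\in\operatorname{Gr}F$. By the choice of the kernels, the values of $g_0+g$ and $\lambda_0$ at $y-A_nx$ do not depend on $n$. For the same reason, each $\lambda\in\Lambda_n$ satisfies

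$$\lambda(y-A'x-b_nJ_na_n)=\lambda(y-A_{n-1}x)+b_n\lambda\big(J_n(P_nx-a_n)\big).$$

By (4), the first term on the right is within $\eta$ of $\lambda_0(y-Ax)$. Apply (3) to the second term, sum over $n$, and take the infimum over $y\in F(x)$. This gives

$$|h_{g',A'}(x)-c-h'(x)|\le\eta\Big(\beta+\sum_nb_n^2\|P_nx-a_n\|_q\Big).$$

The bracket is bounded on $\operatorname{dom}F$ independently of $\eta$. By (2), $(g',A')\in\mathcal O_r$ for small $\eta$. Since $\beta$ was arbitrary, $\mathcal O_r$ is dense.

(II) By Baire's theorem, $w(h_{g,A})=0$ for a dense set of pairs. Lemma 2.2 now gives (i).

(III) We prove (ii).

Let $\bar x\in\operatorname{dom}F$, and consider a basic weak neighborhood $V=\{x:\|P(x-\bar x)\|_q<1\}$, where $P\in L(X,\ell_q^N)$. Take $J$ and $\Lambda$ satisfying (3) with $\eta=\frac12$. Let $R$ bound the norm on the range of $F$, and choose

$$A=-(4R+6)JP,\qquad g_0(y)=\max_{\lambda\in\Lambda}\lambda(y+A\bar x).$$

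Then $h_{0,A}(\bar x)\le R$, while $h_{0,A}\ge R+3$ outside $V$. By (II), some $h_{g',A'}$ with $w(h_{g',A'})=0$ is uniformly within $1$ of $h_{0,A}$. Its minimizer lies in $V$, and Lemma 2.2 applies. □

The next proposition is close to the minimization principles of Ghoussoub and Maurey [11]; see also [12]. We prove the form that we need.

**Proposition 3.1** *A Banach space has property $(P_\infty)$ if and only if it has the PCP.*

*Proof* For $h=0$, the strict sublevel sets in Definition 3.1 are relatively weakly open. Thus $(P_\infty)$ implies the PCP.

Conversely, let $h$ be bounded on a bounded set $K$, with $\inf h=0$. Put $\gamma=\beta^2/2$, $\rho=r/4$ and

$$D=\{x+v:x\in K,\ v\in X,\ h(x)+\gamma\|v\|<\gamma\rho\}.$$

The PCP gives $u\in D$ and a closed finite-codimensional subspace $V$ with $\operatorname{diam}(D\cap(u+V))<\rho$. Write $u=z+v_0$, where $z\in K$ and $\delta:=\gamma\rho-h(z)-\gamma\|v_0\|>0$. Choose a contraction $P:X\to\ell_\infty^N$ with $\|Px\|_\infty\ge\frac12\operatorname{dist}(x,V)$, and put $h'=h+\beta^2\|P(\cdot)-Pz\|_\infty$.

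If $x\in S(h',\delta)$, then $h(x)+\gamma\operatorname{dist}(x-z,V)<h(z)+\delta$. So there is $v$ with $x+v\in z+V$ and $h(x)+\gamma\|v+v_0\|<\gamma\rho$. Hence $x+v+v_0\in D\cap(u+V)$ and $\|v+v_0\|<\rho$. It follows that $w(h')\le3\rho<r$. □

We also need a space with property $(P_2)$ and without the RNP. The spaces below are variants of the tree spaces studied by Lindenstrauss and Stegall [17] and Hagler [18]. For the PCP in spaces of this kind, see [15, 19].

*Example 3.1* Let $\mathbb T$ be the rooted tree in which each node $s$ of level $|s|=n\ge0$ has $L_n=2^{(n+1)^2}$ children. Identify the finite and infinite paths starting at the root with their indicator functions. They form a compact set $\Pi\subset\{0,1\}^{\mathbb T}$. Let $x_s$ be the path ending at $s$, and let $[s]$ be the clopen set of paths containing $s$.

For a finite signed Borel measure $\mu$ on $\Pi$, put

$$|\mu|_n:=\big\|\big(|\mu|([s])\big)_{|s|=n}\big\|_q,\qquad (R_n\mu)(t):=\begin{cases}\mu([t]),&|t|\ge n,\\0,&|t|<n,\end{cases}$$

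and let

$$\mathcal B:=\Big\{\sum_{n\ge0}R_n\mu_n:\sum_{n\ge0}|\mu_n|_n\le1\Big\}\subset\mathbb R^{\mathbb T}.$$

We may assume that $\mu_n$ is carried by $\bigcup_{|s|=n}[s]$. The permitted sequences $(\mu_n)$ then form a compact set in the product of the weak\* topologies, and each coordinate of the sum is continuous. So $\mathcal B$ is absolutely convex and pointwise compact. It is therefore the unit ball of a Banach space $Z_q$. Let $X_q$ be the closure in $Z_q$ of the finitely supported functions.

Let $P_n$ denote restriction to level $n$. Since $|\mu|_n$ is nonincreasing in $n$, we have $\|P_nz\|_q\le\|z\|$. Using Dirac measures at the paths $x_s$, we obtain

$$\Big\|\sum_{|s|=n}a_s1_{\{s\}}\Big\|=\|a\|_q,\qquad\|x_s\|=1,\qquad\|x_s-x_t\|\ge1\quad(s\ne t).\tag{5}$$

**Proposition 3.2** *The separable space $X_q$ has property $(P_q)$, and $X_2$ fails the RNP.*

*Proof* (I) Clearly $\|P_nz\|_q\to0$ for $z\in X_q$. We show that, conversely, $z\in Z_q$ and $\liminf\|P_nz\|_q=0$ imply $z\in X_q$.

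Write $z=\sum R_n\mu_n$ with $\sum|\mu_n|_n<\infty$, and let $\varepsilon>0$. Choose $N$ so that $z'=\sum_{n\le N}R_n\mu_n$ is within $\varepsilon$ of $z$. With $\mu=\sum_{n\le N}\mu_n$, we have $z'(t)=\mu([t])$ for $|t|\ge N$.

Let $\theta$ be the family of masses $\mu(\{\gamma\})$ of the infinite paths $\gamma$. Each mass is the limit of $z'$ along $\gamma$, and finitely many distinct infinite paths eventually pass through distinct nodes. Thus $\|\theta\|_q\le\liminf\|P_nz'\|_q\le\varepsilon$.

Moreover, $|\mu|_n\to\|\theta\|_q$. For $q=\infty$, this follows from König's lemma applied to the subtrees $\{s:|\mu|([s])\ge\alpha\}$ with $\alpha>\|\theta\|_\infty$. For $q=2$, the number $|\mu|_n^2$ is the $|\mu|\otimes|\mu|$-measure of $\bigcup_{|s|=n}[s]\times[s]$, and these sets decrease to $\{(\gamma,\gamma):\gamma\text{ infinite}\}$.

For large $n$, therefore, $\|R_n\mu\|\le2\varepsilon$, while $z'-R_n\mu$ is finitely supported. So $\operatorname{dist}(z,X_q)\le3\varepsilon$.

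(II) Let $h$ be bounded on a bounded set $K\subset X_q$. Let $\mathcal U\subset Z_q^*$ be the closed span of the coordinate functionals. Its elements are pointwise continuous on bounded sets, and its unit ball norms $Z_q$ because $\mathcal B$ is pointwise closed. For $\pi=(u,(b_n))$ in the complete space $\mathcal U\times\ell_1^+$, put

$$h_\pi=h+u+\sum_nb_n^2\|P_n(\cdot)\|_q,\qquad M(\pi)=\bigcap_{\delta>0}\overline{S(h_\pi,\delta)}.$$

The closures are pointwise, so $M(\pi)$ is a nonempty subset of $Z_q$. We claim that $M(\pi)\subset X_q$ for a residual set of $\pi$.

Fix $k$, and consider those $\pi$ for which $\|P_n(\cdot)\|_q\le1/k$ on $S(h_\pi,\delta)$ for some $n\ge k$ and $\delta>0$. They form an open set by (2). To see that it is dense, take any $\pi$ and $b>0$, and let $\delta=b^2/(3k)$. Choose $z\in S(h_\pi,\delta)$ and $n\ge k$ with $b^2\|P_nz\|_q<\delta$. Form $\pi'$ by replacing $b_n$ with $(b_n^2+b^2)^{1/2}$. Then $\inf h_{\pi'}<\inf h_\pi+2\delta$, so $b^2\|P_n(\cdot)\|_q<3\delta$ on $S(h_{\pi'},\delta)$. The claim now follows from (I).

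(III) Fix $\rho>0$. For $a$ in a countable dense subset of $X_q$, let

$$\mathcal F_a=\{\pi:M(\pi)\cap(a+\rho\mathcal B)\ne\emptyset\}.$$

These sets are closed, by (2) and compactness. By (II) their union is residual, so the union of their interiors is dense.

Let $\pi\in\operatorname{int}\mathcal F_a$. Choose $\tau>0$ such that $\pi_v:=\pi-(\tau v,0)\in\mathcal F_a$ for all $v\in B_{\mathcal U}$. If $x\in S(h_\pi,\tau\rho)$ and $x'\in S(h_{\pi_v},\delta)$, then

$$\inf h_\pi-\tau v(x')\le h_{\pi_v}(x')<\inf h_\pi+\tau\rho-\tau v(x)+\delta.$$

Hence $v\ge v(x)-\rho$ on $M(\pi_v)$. This set meets $a+\rho\mathcal B$, so $v(x-a)\le2\rho$. As $v$ is arbitrary, $\|x-a\|\le2\rho$, and thus $w(h_\pi)\le4\rho$.

We can therefore achieve $w(h_\pi)<r$ with $\|u\|^{1/2}+\sum b_n<\beta$. By (2), we may assume that only finitely many $b_n$ are nonzero. If $u\neq0$ and $R=\sup_K\|x\|$, then $u$ differs on $K$ by a constant from $\|u\|\,\big|u(\cdot)/\|u\|+R\big|$. This is one more term of the form allowed in Definition 3.1, and $(P_q)$ follows.

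(IV) Let $q=2$. Let $s_0$ be the root, and let $s_{n+1}$ be a uniformly random child of $s_n$. The vectors

$$d_n=1_{\{s_{n+1}\}}-L_n^{-1}\sum_{t\text{ child of }s_n}1_{\{t\}}$$

are martingale differences. By (5), their partial sums have norm at most $2+\sum L_n^{-1/2}$, while $\|d_n\|\ge1-L_n^{-1/2}$. This bounded martingale diverges everywhere, so $X_2$ fails the RNP. □

Our second existence theorem asks nothing of $X$ except separability. It rests on an ordered version of Pełczyński's theorem on copies of $C[0,1]$ [20]; see also Rosenthal [21].

**Lemma 3.2** *Let $Y$ be separable and contain an isomorphic copy of $C[0,1]$. Then there are a Cantor set $\Omega$, a weak\* continuous map $t\mapsto\lambda_t$ from $\Omega$ to $\Sigma$, and $J\in L(C(\Omega),Y)$ such that $\lambda_t(Ju)=u(t)$ for all $u$ and $t$.*

*Proof* Let $\Delta=\{0,1\}^{\mathbb N}$, and let $U:C(\Delta)\to Y$ be an isomorphic embedding. Since $U^*$ is onto and $\Sigma$ spans $Y^*$, for each $t\in\Delta$ some measure $U^*\lambda$ with $\lambda\in\Sigma$ has an atom at $t$.

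The function $(t,\lambda)\mapsto(U^*\lambda)(\{t\})$ is Borel on the compact metrizable space $\Delta\times\Sigma$, being the limit of the masses of the cylinders containing $t$. The Jankov–von Neumann theorem [22, 18.1] gives a universally measurable map $t\mapsto\lambda_t$ such that $\nu_t:=U^*\lambda_t$ satisfies $a(t):=\nu_t(\{t\})\ne0$. By Lusin's theorem for the coin-tossing measure, there is a Cantor subset on which $\lambda_t$, $a(t)$ and the countably many functions $|\nu_t|(O)$, with $O$ clopen, are continuous.

Fix $t_0$ in this subset, and a clopen set $O\ni t_0$ with $|\nu_{t_0}|(O)<\frac32|a(t_0)|$. The same inequality holds for all $t$ in a smaller Cantor set $\Omega\subset O$. Take a continuous retraction $\sigma:O\to\Omega$ [22, 2.8]. For $u\in C(\Omega)$, let $Eu$ equal $u\circ\sigma$ on $O$ and zero elsewhere, and put $(Mu)(t)=\lambda_t(UEu)/a(t)$. Then

$$|(Mu)(t)-u(t)|\le\frac{|\nu_t|(O\setminus\{t\})}{|a(t)|}\|u\|\le\tfrac12\|u\|.$$

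So $M$ is invertible on $C(\Omega)$, and $Ju=UEM^{-1}(u/a)$ is as required. □

**Theorem 3.2** *Let $X$ be separable, and let $Y$ contain an isomorphic copy of $C[0,1]$. Let $F:X\rightrightarrows Y$ be admissible with separable range. Then:*

(i) *the operators that are weak subgradients of $F$ at some point are norm dense in $L(X,Y)$;*

(ii) *the points $x$ such that $\partial^wF(x,y)\ne\emptyset$ for some $y\in F(x)$ are norm dense in $\operatorname{dom}F$.*

*Proof* Each $F-T_0$ with $T_0\in L(X,Y)$ satisfies the same hypotheses, so for (i) it suffices to find weak subgradients of small norm. We may replace $Y$ by a closed separable subspace $Y_1$ containing $e$, the range of $F$ and a copy of $C[0,1]$. Indeed, the interior of $C\cap Y_1$ in $Y_1$ is $Y_1\cap\operatorname{int}C$.

Take $\Omega$, $\lambda_t$ and $J$ from Lemma 3.2, and fix disjoint nonempty clopen sets $\Omega_0,\Omega_1,\ldots\subset\Omega$. Every nonempty compact metrizable space is a continuous image of the Cantor set. So for each nonempty clopen $O\subset\Omega$ we can choose a weak\* continuous surjection $t\mapsto\ell_t^O$ from $O$ onto $B_{X^*}$. Put $\ell_t^O=0$ outside $O$, and let $I_Ox=J(t\mapsto\ell_t^O(x))$. Then $\|I_O\|\le\|J\|$ and $\lambda_t(I_Ox)=\ell_t^O(x)$.

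(I) We construct nonempty clopen sets $O_k\subset\Omega_k$, numbers $b_k>0$ and points $(z_k,v_k)\in\operatorname{Gr}F$. Write

$$H_k(x,y)=\sum_{j=0}^kb_j\max_{t\in O_j}\big[\lambda_t(y-v_j)+b_j\ell_t^{O_j}(x-z_j)\big],\qquad h_k(x)=\inf_{y\in F(x)}H_k(x,y).$$

Start with $O_0=\Omega_0$ and arbitrary $b_0$ and $(z_0,v_0)$.

Let $k\ge1$, let $b_k>0$ be arbitrary, and put $\delta=b_k^2/(5k)$. Let $m$ be the infimum of $H_{k-1}(x,y)+b_k\lambda_t(y)$ over $(x,y)\in\operatorname{Gr}F$ and $t\in\Omega_k$. Choose $(z_k,v_k)$ and $t\in\Omega_k$ with

$$H_{k-1}(z_k,v_k)+b_k\lambda_t(v_k)<m+\delta.$$

This inequality persists for all $t$ in a nonempty clopen set $O_k\subset\Omega_k$. Consequently, for every $t\in O_k$ and every $(x,y)\in\operatorname{Gr}F$,

$$H_{k-1}(x,y)+b_k\lambda_t(y-v_k)>H_{k-1}(z_k,v_k)-\delta=H_k(z_k,v_k)-\delta.$$

Choosing $t$ so that $\ell_t^{O_k}$ norms $x-z_k$, we obtain

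$$H_k(x,y)\ge H_k(z_k,v_k)-\delta+b_k^2\|x-z_k\|.$$

Thus $S(h_k,\delta)$ lies within $2\delta/b_k^2$ of $z_k$, and $w(h_k)<1/k$.

(II) By (2), there is $\varepsilon_k>0$ such that $w(h)<1/k$ whenever $\sup|h-h_k|\le\varepsilon_k$. At step $k$, choose $b_k\le2^{-k}b_0$ so small that, whatever the choice of $O_k$ and $(z_k,v_k)$,

$$|H_k-H_{k-1}|\le2^{-k}\min\{1,\varepsilon_1,\dots,\varepsilon_{k-1}\}\quad\text{on }\operatorname{Gr}F.$$

This is possible because the graph is bounded. Then $h=\lim h_k$ satisfies $w(h)=0$ and $|h-h_0|\le1$. Define

$$T=-\sum_{k\ge0}b_kI_{O_k},\qquad G(y)=\sum_{k\ge0}b_k\max_{t\in O_k}\lambda_t(y-v_k+Tz_k).$$

The function $G$ is Lipschitz and strictly increasing. The sets $O_k$ are disjoint, so $\lambda_t\circ T=-b_k\ell_t^{O_k}$ for $t\in O_k$. Hence $G(y-Tx)=\lim H_k(x,y)$. By Lemma 2.2, $h$ has a minimizer $\bar x$, and $T\in\partial^wF(\bar x,\bar y)$ for some $\bar y$.

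(III) Since $\|T\|\le2b_0\|J\|$, taking $b_0$ small proves (i). If $R$ bounds the norm on the range of $F$, then $h_0(z_0)\le0$ and $h_0(x)\ge b_0^2\|x-z_0\|-2Rb_0$. Hence $\|\bar x-z_0\|\le(2+2Rb_0)/b_0^2$, and taking $b_0$ large proves (ii). □

*Remark 3.1* The theorems of [3–7] concern a prescribed point and assume that the mapping or its contingent derivative is cone-convex. Theorem 3.2 applies, for example, to every bounded continuous mapping from a nonempty closed bounded subset of $c_0$ or $L_1[0,1]$ into $C[0,1]$, $\ell_\infty$ or $L_\infty[0,1]$. It cannot be obtained from the rank-one operators produced by linear scalarization, as the next section shows.

## 4 Nonexistence of Weak Subgradients

The mappings in this section have the form $f=\varphi(\cdot)e$, with $\varphi$ bounded and continuous on a nonempty closed bounded set $K$. They are admissible and have relatively compact range. The first construction adapts that of Huff and Morris [9], and uses Bourgain's observation that relatively weakly open subsets of bounded convex sets contain convex combinations of slices.

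**Theorem 4.1**

(i) *If $X$ fails the RNP and $m\in\mathbb N$, then some Lipschitz mapping of the above form has no weak subgradient of rank at most $m$ at any point.*

(ii) *If $X$ fails the PCP, then some Lipschitz mapping of the above form has no compact weak subgradient at any point.*

*Proof* Call $\{x'\in D:\|P(x'-x)\|_\infty<\delta\}$, where $x\in D$, $P\in(X^*)^k$ and $\delta>0$, a *$k$-section* of $D$.

(I) We find a bounded set $D\ne\emptyset$ and $\varepsilon>0$ such that no $k$-section of $D$ is covered by finitely many closed $\varepsilon$-balls. Here $k=m$ in case (i), and $k$ is arbitrary in case (ii).

In case (ii), take $D$ whose nonempty relatively weakly open subsets all have diameter greater than $2\varepsilon$. Suppose that a section has such a cover, and take a minimal one. Removing all balls but one from the section leaves a nonempty relatively weakly open set inside the last ball, which is impossible.

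In case (i), take a closed convex $D$ whose slices all have diameter greater than $4\varepsilon_0>0$, and put $\varepsilon=\varepsilon_0/(m+1)$. Let $\widetilde D$ be its weak\* closure in $X^{**}$, and consider an $m$-section $A$ defined by $x$, $P$ and $\delta$. Extreme points of $P(\widetilde D)\subset\mathbb R^m$ are images of extreme points of $\widetilde D$. By Carathéodory's theorem, $Px$ is a convex combination $\sum_{i=0}^m\alpha_iP\zeta_i$ with each $\zeta_i$ extreme in $\widetilde D$ and $\alpha_0\ge1/(m+1)$.

Approximating $\zeta_1,\dots,\zeta_m$ by points of $D$, we find $v\in X$ and a weak\* neighborhood $V$ of $\zeta_0$ with $v+\alpha_0(D\cap V)\subset A$. If finitely many closed $\varepsilon$-balls cover $A$, then finitely many closed $\varepsilon_0$-balls of $X^{**}$ cover $D\cap V$. Shrink $V$ to miss those that do not contain $\zeta_0$. Then $\operatorname{diam}(D\cap V)\le4\varepsilon_0$. But by Choquet's lemma, weak\* slices form a neighborhood base of an extreme point in $\widetilde D$. So $D\cap V$ contains a slice of $D$, a contradiction.

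(II) We construct finite sets $E_n\subset D$, starting with a singleton $E_1$. Let $k=m$ in case (i), and $k=n$ in case (ii). Let $D_n$ consist of the points of $D$ at distance greater than $\varepsilon$ from $E_1\cup\dots\cup E_{n-1}$. For each $x$ in this union, (I) shows that the weak\* open sets

$$\{P\in(B_{X^*})^k:\|P(x'-x)\|_\infty<1/n\},\quad x'\in D_n,$$

cover the compact space $(B_{X^*})^k$. Choose finite subcovers, and let $E_n$ collect the points $x'$ used.

The set $K=\bigcup E_n$ is closed, and the function $\varphi$ equal to $1/n$ on $E_n$ is Lipschitz.

(III) Let $x\in E_j$. Let $T$ have rank at most $m$ in case (i), and be compact in case (ii). Choose $\eta>0$ with $\eta\operatorname{diam}K<1/(2j)$. There are $M>0$ and $P\in(B_{X^*})^k$, with $k=m$ in case (i), such that

$$\|Tv\|\le M\|Pv\|_\infty+\eta\|v\|,\quad\forall v\in X.$$

In case (ii), this follows by taking a finite $\eta$-net of $T^*(\Sigma)$. For large $n$, step (II) gives $x'\in E_n$ with

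$$\|T(x'-x)\|\le\frac Mn+\frac1{2j}<\frac1j-\frac1n.$$

By (1), $T\notin\partial^wf(x)$. □

**Theorem 4.2** *If $Y$ has finite cotype, then there is a bounded uniformly continuous function $\varphi$ on a closed bounded set $K\subset X_\infty$ such that $f=\varphi(\cdot)e$ has no weak subgradient at any point.*

*Proof* For each sequence $(s_k)_{k\ge0}$ of nodes of $\mathbb T$, put

$$x=\sum_k8^{-k}x_{s_k},\qquad\varphi(x)=\sum_k2^{-k-|s_k|},$$

and let $K$ be the set of these $x$. Suppose that two sequences first differ at index $k$. By (5), the corresponding points are at distance at least $\frac578^{-k}$, and the values of $\varphi$ differ by at most $2^{1-k}$. So $\varphi$ is well defined and uniformly continuous. Along a Cauchy sequence in $K$ each $s_k$ is eventually constant, so $K$ is closed.

Let $T\in L(X_\infty,Y)$, and let $p,c$ be as in Definition 2.3. By (5), every node of level $n$ has a child $t$ with $\|T1_{\{t\}}\|\le c\|T\|L_n^{-1/p}$. Given $x\in K$, form $x'$ by replacing $s_k$ with such a child. With $n=|s_k|$,

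$$\frac{\|T(x'-x)\|}{\varphi(x)-\varphi(x')}\le4^{-k}c\|T\|\,2^{n+1}L_n^{-1/p}.$$

The factor $2^{n+1}L_n^{-1/p}$ is bounded in $n$. For large $k$ the quotient is less than $1$, and (1) applies. □

**Theorem 4.3** *Suppose that $Y$ contains no isomorphic copy of $C[0,1]$. Let $X$ be the $c_0$-sum of countably many copies of $C[0,1]$. Then the Lipschitz mapping $f(x)=-\big(\sum_n2^{-n}\|x_n\|\big)e$ on $B_X$ has no weak subgradient at any point.*

*Proof* Let $x\in B_X$ and $T\in L(X,Y)$, and choose $n$ with $\|x_n\|\le\frac18$. The operator $T$ is not bounded below on the $n$th summand. So that summand contains $v$ with $\|v\|=\frac12$ and $\|Tv\|<2^{-n-2}$. Then $x+v\in B_X$ and $\|x_n+v\|-\|x_n\|\ge\frac14$. Apply (1) with $x'=x+v$. □

We can now state the classification.

**Theorem 4.4** *Let $Y\ne\{0\}$ be a Banach space ordered by a closed normal convex cone with nonempty interior. The pair $(X,Y)$ has the weak subgradient property whenever $X$ has the RNP. Moreover, it has this property*

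(i) *for some Banach space $X$ without the RNP if and only if $\dim Y=\infty$;*

(ii) *for every Banach space $X$ with the PCP if and only if $Y$ has no finite cotype;*

(iii) *for every separable Banach space $X$ if and only if $Y$ contains an isomorphic copy of $C[0,1]$.*

*Proof* The mappings in question are admissible by Remark 2.2. If $X$ has the RNP, fix $\lambda\in\Sigma$. By Lemmas 2.2 and 2.1(i), the function $\inf\lambda(F(\cdot))-x^*$ attains its minimum for some $x^*$. Lemma 2.2 with $G=\lambda$ shows that $x^*(\cdot)e$ is a weak subgradient.

For (i), apply Theorem 3.1 to the space $X_2$ of Proposition 3.2, and apply Theorem 4.1(i) with $m=\dim Y$ when this is finite.

For (ii), sufficiency follows from Proposition 3.1 and Theorem 3.1. Necessity follows from Theorem 4.2, since $X_\infty$ has the PCP by Propositions 3.1 and 3.2.

Assertion (iii) follows from Theorems 3.2 and 4.3. □

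Theorems 3.1 and 4.1(ii), with Proposition 3.1, also characterize the PCP by linear perturbations.

**Corollary 4.1** *Let $Y$ have no finite cotype. Then $X$ has the PCP if and only if every admissible $F:X\rightrightarrows Y$ with relatively compact range has a compact weak subgradient at some point of its graph.*

*Example 4.1* The conditions on $Y$ in Theorem 4.4 are distinct. The space $\mathbb R^m$ satisfies none of them. The space $\mathbb R\times\ell_2$ with the cone $\{(t,v):t\ge\|v\|\}$ satisfies only the first. The space of convergent sequences with its usual order satisfies only the first two, and $C[0,1]$ satisfies all three.

## 5 Conclusions

For mappings with closed epigraph, bounded domain and relatively compact range, the existence of weak subgradients without convexity is governed by the geometry of both spaces. With finitely many objectives, the RNP is necessary and sufficient. Infinite dimension, absence of finite cotype and containment of $C[0,1]$ are the exact conditions on $Y$ for passing beyond the RNP, reaching all spaces with the PCP, and reaching all separable spaces, respectively.

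We have not described all spaces $X$ that work for a fixed infinite-dimensional $Y$, such as a Hilbert space. We also leave open whether relative compactness of the range can be dropped from Theorem 3.1, and what happens for cones that are not normal.
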